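# Error-free real-time computing with feedback in continuous-time neural circuits with white noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback gives neural circuits with fading memory the power of finite state machines, provided that their noise has a small bounded amplitude. We show that in continuous time feedback can also remove all errors caused by Gaussian noise. We consider leaky neurons with bounded recurrent input and with white noise of any intensity on every neuron. Input symbols arrive with a clock. The feedback is memoryless, reads the circuit state exactly, acts without delay, and may have unbounded amplitude. A *single* such feedback, if it reaches two neurons with different time constants, lets the circuit simulate any finite state machine in real time, forever, with error probability *zero* and bounded mean power. No other machines can be simulated without error at bounded power, but every Turing machine can if the power may grow. For unconnected neurons the condition on time constants is necessary. We also determine the price of non-fading memory. If $N$ neurons with leak rate $\lambda$ and noise amplitude $\varepsilon$ receive a total synaptic drive of mean power $p$ per neuron, they can hold at most $N\log_2(1+p/(\lambda\varepsilon^2))$ bits forever. This bound is asymptotically attained, without errors, if each neuron has its own feedback.

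## 1 Introduction

Maass, Joshi and Sontag [1, 2] showed that memoryless feedback makes certain circuits with fading memory universal for analog computing in the absence of noise. They also showed that finite state machines can still be simulated if the noise has a sufficiently small bounded amplitude. They regarded this as optimal, since noisy discrete-time networks with bounded states recognize only regular languages [3, 4].

But the standard model of neuronal noise is Gaussian, and its amplitude is not bounded. In discrete time such noise destroys all non-fading memory. Networks with bounded states can then recognize only properties of a bounded number of most recent inputs [5, 6]. Even with unbounded states and arbitrary memoryless control, information about the past decays to zero if the mean power is bounded [7]. The robust simulations of Turing machines by differential equations in [8] also require small bounded perturbations. Thus it has remained open what feedback contributes to the continuous-time circuits of [1] when every neuron receives white noise.

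We answer this question for instantaneous feedback of unbounded amplitude. The main difficulty is that one feedback acts in only one direction of the state space, whereas the noise acts in all directions. Nevertheless one feedback that reads just two neurons yields computations that never fail, whatever bounded input the rest of the circuit sends to these neurons. The limitation to finite state machines reappears as a consequence of bounded power, and the trade-off between power and memory obeys a formula of Shannon type.

Two ingredients come from earlier work. A singular drift can confine a diffusion to a region with probability one, and its least mean power is given by a principal eigenvalue ([9]; see also the reciprocal barrier functions in [10]). Furthermore a Gaussian channel with feedback can be used to correct its own previous errors [11], and even to send a message with error probability zero and finite expected energy [12]. But there the sender keeps the message in a perfect memory. Here the noisy circuit is the only memory.

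## 2 Computational Theory

We consider circuits of the form

$$dx_i=\big(-\lambda_i x_i+\sigma_i(\mathbf x,u(t))+(Bv(t))_i\big)\,dt+\varepsilon\,dW_i,\qquad i=1,\dots,N. \tag{1}$$

Here $\lambda_i>0$, $\varepsilon>0$, and the $W_i$ are independent standard Brownian motions. The recurrent inputs $\sigma_i$ are Borel, uniformly Lipschitz in $\mathbf x$, and satisfy $|\sigma_i|\le D$. This covers the terms $\sigma(\sum_j a_{ij}x_j)$ of [1] for a sigmoidal $\sigma$ and arbitrary weights $a_{ij}$. The $N\times k$ matrix $B$ distributes $k$ feedbacks $v=K(\mathbf x,u)$. For $k=1$ we write $B=(b_1,\dots,b_N)^\top$.

A *machine* has a finite input alphabet, a countable state set $Q$, an initial state $q_0$, transitions $q_{n+1}=\delta(q_n,a_n)$, and real outputs $o(q)$. We take it to be minimal: all states are reachable, and any two are distinguished by the output after some input word. The symbol $a_n$ is presented together with a ramp that serves as a clock:

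$$u(t)=(a_n,\;t-nT)\qquad\text{for } nT\le t<(n+1)T .$$

A Borel feedback function $K$ and a Borel readout $h$ *simulate the machine without error* from an initial state $\mathbf x(0)$ if the following holds for every input sequence. The closed loop has on every interval $[0,t]$ a solution that is unique in law, and with probability one

$$h(\mathbf x(nT))=o(q_n)\quad\text{for all } n\ge 0 .$$

The *energy* for the $n$th symbol is $\mathbb E\int_{nT}^{(n+1)T}|v|^2dt$. The simulation has *bounded power* if this energy is bounded uniformly over all $n$ and all input sequences.

**Theorem 2.1** *Assume that the circuit (1) has a single feedback, with $b_1b_2\ne0$ and $\lambda_1\ne\lambda_2$. Then for every machine and every $T>0$ there are $K$ and $h$ that simulate it without error, from any initial state with $x_1=x_2=0$, with finite energy for each symbol. If the machine is finite, the simulation has bounded power.*

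*The functions $K$ and $h$ read no neurons other than $x_1$ and $x_2$. They depend on the circuit only through $\lambda_1,\lambda_2,b_1,b_2,\varepsilon$ and $D$.*

The theorem applies to every Turing machine, with its configurations as states. It also applies to every differential equation with unique global solutions that starts from a fixed state, is driven by finitely many input waveforms of duration $T$, and is sampled at the times $nT$. Its analog outputs are then reproduced exactly.

If $B$ has rank at least two, no condition on the $\lambda_i$ is needed. The feedback can then deliver arbitrary currents to two neurons. It sends $v$ to both and adds an extra leak to one of them. For finite machines the moment bounds below show that this costs bounded power.

**Theorem 2.2** *(a) If a circuit (1), with any number of feedbacks, simulates a machine without error at bounded power, then the machine is finite.*

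*(b) Assume that all $\sigma_i$ vanish, that there is a single feedback, and that all neurons with $b_i\neq0$ have the same $\lambda_i$. Then the two-state machine with output $n \bmod 2$ cannot be simulated without error at bounded power.*

Hence the circuits of Theorem 2.1 have at bounded power exactly the capability of finite state machines. Unconnected neurons with one feedback have this capability if and only if the feedback reaches two different time constants.

### 2.1 Proof of Theorem 2.1

The feedback confines one coordinate $y$ to one of infinitely many disjoint tubes, whose index $j$ encodes the machine state. Tubes cannot pass each other, so transitions have to be increasing maps of $j$. By itself this would drive $j$, and with it the power, to infinity. We therefore write a noisy copy of $j$ into a second coordinate $s$. At one instant all tubes are pinched off at the integer values of $s$, and are reconnected so that the copy is subtracted. The noise makes sure that $s$ is not an integer at that instant. An error in the copy changes the new index, but not the machine state that it encodes.

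We rescale time so that $T=3$. Constants $C$ depend only on the machine and on the listed parameters, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

**Step 1: Coordinates and indices.** Put $\xi_i=x_i/b_i$ for $i=1,2$, and

$$s=\frac{\xi_1-\xi_2}{\lambda_2-\lambda_1},\qquad y=\frac{\lambda_2\xi_2-\lambda_1\xi_1}{\lambda_2-\lambda_1}.$$

This change of variables is invertible, and it gives

$$ds=(y+e_1)\,dt+dW^s,\qquad dy=\big(v-(\lambda_1+\lambda_2)y-\lambda_1\lambda_2s+e_2\big)\,dt+dW^y. \tag{2}$$

Here $|e_1|,|e_2|\le C$, and $(W^s,W^y)$ is a Brownian motion with constant nondegenerate covariance.

We choose a map $\chi:\mathbb Z\to Q$ with $\chi(0)=q_0$, and for each symbol $a$ a strictly increasing map $\tau_a:\mathbb Z\to\mathbb Z$ with $\chi(\tau_a(j))=\delta(\chi(j),a)$, as follows.

- If $Q=\{0,\dots,M-1\}$ with $q_0=0$, let $\chi(j)=j\bmod M$ and $\tau_a(j)=Mj+\delta(\chi(j),a)$.
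- If $Q$ is infinite, let $\chi$ take every value infinitely often in both directions, and construct $\tau_a$ inductively outwards from $0$. In this case put $M=0$.

In both cases $\chi(j+M)=\chi(j)$. Let $\eta=1/(144\max(M,1))$.

**Step 2: The tubes.** Let $\Phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\frac14]$ and to $1$ on $[\frac14,\infty)$. Define

$$r(\ell,s)=\sqrt{\ell+(1-\ell)\sin^2\pi s}\qquad(0\le\ell\le1),$$

$$m(\ell,s)=i-1+\Phi\big((s-i)/\sqrt\ell\,\big)\qquad(0<\ell\le 1,\ i\in\mathbb Z,\ |s-i|\le\tfrac12).$$

With $d(s)=\operatorname{dist}(s,\mathbb Z)$ we have $\max(\ell,d(s)^2)\le r^2\le1$ and $|m-s|\le2$. The function $m$ equals $\lfloor s\rfloor$ unless $d(s)\le\sqrt\ell/4$, and in the latter region $r^2\le2\ell$. Differentiation therefore gives

$$|r_s|\le C,\quad |r_\ell|+|r_{ss}|\le C/r,\quad |m_s|\le C/r,\quad |m_\ell|+|m_{ss}|\le C/r^2. \tag{3}$$

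The presentation of a symbol $a$ is divided into three phases of length one. Let $\theta\in[0,1)$ be the time since the start of the current phase, and put $\gamma(\theta)=6\theta(1-\theta)\ln(1/\eta)$. Tube $j$ is the set

$$|y-c_j(\theta,s)|<w(\theta,s),\qquad w=\eta\,r(\ell,s)\,(2-\theta)/4,$$

where $\ell$ and $c_j$ are as follows.

| Phase | $\ell$ | $c_j$ |
|---|---|---|
| 1 (copy) | $1$ | $\eta j+\gamma(\theta)(j-s)$ |
| 2 (pinch) | $1-\theta$ | $\eta r\,[\,\ell j+(1-\ell)(\tau_a(j)-M\,m(\ell,s))\,]$ |
| 3 (reopen) | $\theta$ | $\eta r j$ |

In each phase $c_{j+1}-c_j\ge\eta r\ge2w$, so the tubes are disjoint.

At the end of phases 1 and 3, tube $j$ is the middle half of tube $j$ of the next phase. At the end of phase 2, over any point $s^*\notin\mathbb Z$, tube $j$ is the middle half of the tube of phase 3 with index

$$j'=\tau_a(j)-M\lfloor s^*\rfloor . \tag{4}$$

Whatever the value of $s^*$, we have $\chi(j')=\delta(\chi(j),a)$. Let $h=o(\chi(j))$, where $j$ is the integer nearest to $y/\eta$. The circuit starts at the center of tube $0$. So all outputs are correct if it never leaves its tube and $s^*$ is never an integer.

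**Step 3: The feedback.** In tube $j$ put

$$\zeta=(y-c_j)/w\in(-1,1),\qquad L=\big(1+j^2+\tau_a(j)^2+s^2\big)^{1/2}.$$

By (3), both $F=c_j$ and $F=w$ satisfy $|F|+|F_s|\le CL$ and $|F_\theta|+|F_{ss}|\le CL/r$. Hence the first derivatives of $\zeta$ in $(s,y)$ are bounded by $CL/r$. Its second derivatives in $(s,y)$, and $\zeta_\theta$, are bounded by $CL^2/r^2$. Inside the tube, the drift in (2) apart from $v$ is bounded by $CL$. So Itô's formula gives, for a suitable constant $C_0$ and $\Gamma=C_0L^2/r^2$,

$$d\zeta=(\beta+v/w)\,dt+dZ,\qquad|\beta|\le\Gamma,\qquad d\langle Z\rangle\le\Gamma\,dt,$$

where $Z$ is a continuous local martingale. We define

$$K=-3\,w\,\Gamma\,\omega,\qquad\omega=\zeta/(1-\zeta^2), \tag{5}$$

in the tubes, and $K=0$ elsewhere. Since the tubes are disjoint, $K$ is a function of $x_1,x_2,u$ alone. It is smooth within each tube and phase. Thus the closed loop has a pathwise unique solution as long as it stays there.

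The barrier $U=-\ln(1-\zeta^2)\ge0$ satisfies $U'=2\omega$ and $U''\le2+6\omega^2$. Its drift is therefore at most $\Gamma(2|\omega|+1-3\omega^2)\le\Gamma(2-2\omega^2)$. Each phase starts with $|\zeta|\le\frac12$, and hence with $U\le1$. With integrals taken from the start of the phase,

$$U+2X\le1+2G+Y,\qquad X=\int\Gamma\omega^2dt,\quad G=\int\Gamma\,dt, \tag{6}$$

where $Y$ is a continuous local martingale with $\langle Y\rangle\le4X$. A continuous local martingale converges almost surely on the event that it is bounded below. So as long as $G$ stays finite, $U$ and $X$ stay bounded and the circuit cannot reach the wall of its tube.

We now argue by induction over the symbols, measuring time from the start of the current one. Let $L^*$ be the supremum of $L$ over the part of this symbol constructed so far. Inside the tubes $|y|\le CL$. Gronwall's inequality for $s$, together with (4), shows that $\|L^*\|_8<\infty$. (For infinite $Q$ the indices are deterministic.)

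In phase 1 we have $r=1$, and in phase 2 we have $r^2\ge1-\theta$. Hence there is no exit before time $2$, and $s$ has a limit $s^*=s(2)$.

For $0<z\le1$ and each $t\in[1,3]$ up to which $s$ is defined, we claim that

$$\mathbb P\big(d(s(t))\le z\big)\le Cz^{1/4}\,\mathbb EL^*. \tag{7}$$

Indeed $s(t)$ differs by at most $CzL^*$ from $s(t-z)+W^s(t)-W^s(t-z)$. The Gaussian increment is independent of $s(t-z)$, so modulo $1$ this sum has a density bounded by $C/\sqrt z$. Thus the event $\{L^*\le z^{-1/4}\}$ contributes at most $Cz^{3/4}/\sqrt z$ to the probability in (7). Its complement has probability at most $z^{1/4}\mathbb EL^*$.

By (7), $s^*\notin\mathbb Z$ almost surely. So $r$ is bounded below along the path throughout phase 2. Then $G$, $X$ and $\int v^2dt$ are finite, and the solution extends continuously to time $2$. Phase 3 starts with index (4). There $r$ is again bounded below along the path, because $s$ is continuous, $s^*\notin\mathbb Z$, and $r^2\ge\theta$. This completes the induction, and the simulation makes no error.

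**Step 4: For finite machines the indices stay small.** Let $j$ be the index at the start of a symbol. We write $O(1)$ for random variables whose $L^8$ norm is bounded independently of $n$ and of the input. In phase 1,

$$d(s-j)=\big(-\gamma\,(s-j)+\eta j+w\zeta+e_1\big)dt+dW^s .$$

Since $\exp(-\int_0^1\gamma)=\eta$, we get $|s(1)-j|\le\eta|s(0)|+2\eta|j|+O(1)$. In phase 2 we have $|y|\le\eta|j|+|s-j|+4$. Gronwall's inequality and (4) give

$$|s^*-j|\le9\eta\,(|s(0)|+|j|)+O(1),\qquad|j'|\le9M\eta\,(|s(0)|+|j|)+O(1).$$

In phase 3 we have $|y|\le|j'|+1$, so $|s(3)|\le|j|+|s^*-j|+|j'|+O(1)$. As $36M\eta=\frac14$, these bounds combine to

$$2|j'|+|s(3)|\le\tfrac34\big(2|j|+|s(0)|\big)+O(1).$$

Hence $\|L^*\|_8$ is bounded uniformly over all symbols and all input sequences.

**Step 5: Energy.** In phases 2 and 3 we have $r^{-2}\le\ell^{-1}\mathbf 1\{d(s)\le\ell^{1/4}\}+\ell^{-1/2}$. By (7),

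$$\|r^{-2}\|_4\le C\,\ell^{-63/64}\,(\mathbb EL^*)^{1/4},$$

which is integrable in $\ell$. The inequalities of Minkowski and Hölder give $\|G\|_2\le C\|L^*\|_8^3$ for each of the three phases.

Now stop (6) when $X$ reaches a given level. Then $\|Y\|_2\le2\|X\|_2^{1/2}\le1+\|X\|_2$, and so $\|X\|_2\le2+2\|G\|_2$. By monotone convergence this also holds without stopping. Finally (5) gives $v^2\le CL^2\,\Gamma\omega^2$. The energy of a phase is thus at most

$$C\,\|L^*\|_4^2\,\|X\|_2\le C\,\|L^*\|_8^5 .$$

This is always finite, and by Step 4 it is uniformly bounded for finite machines. ∎

### 2.2 Proof of Theorem 2.2

We use the standard fact that weak solutions can be conditioned and concatenated [13, Chapter 6]. Together with uniqueness in law, it makes the closed loop a Markov process whose transition laws depend on time only through the input. It also has the following consequence.

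**Lemma 2.3** *Let $\mathbf x,\mathbf x'$ be the responses of an error-free simulation to inputs $u,u'$, and assume that $u(t+\cdot)=u'(t'+\cdot)$. If the correct outputs differ at some pair of corresponding times from then on, the laws $\mu$ of $\mathbf x(t)$ and $\mu'$ of $\mathbf x'(t')$ are mutually singular.*

*Proof.* Otherwise there is a set $E$ with $\mu(E)>0$ on which $\mu\ll\mu'$. Whenever $\mathbf x(t)\in E$, continue $\mathbf x$ with the conditional law of the future of $\mathbf x'$ from that point. This is a solution for the input $u$ that errs with positive probability, contrary to uniqueness in law. ∎

**Part (a).** Let $g=\sigma(\mathbf x,u)+Bv$ be the total drive. Its energy per symbol is bounded. By variation of constants, $\mathbb E|\mathbf x(nT)|^2$ is bounded too.

Condition on $\mathbf x((n-1)T)$, and compare the law of $\mathbf x(nT)$ with the Gaussian law that it would have for $g=0$. By Girsanov's theorem their relative entropy is at most the conditional expectation of $\int|g|^2dt/(2\varepsilon^2)$ over this symbol. The Gaussian density is uniformly bounded, and conditioning does not increase the differential entropy $H$. Hence $H(\mathbf x(nT))\ge-C$ for $n\ge1$. Together with the second moment bound, this shows that all laws of the $\mathbf x(nT)$, $n\geq1$, have relative entropy at most some $C_1$ with respect to the standard Gaussian.

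By Lemma 2.3, any $M$ states other than $q_0$ give rise to $M$ mutually singular laws of this kind. One of them is carried by a set of Gaussian measure at most $1/M$, and so has relative entropy at least $\ln M$. Thus $\ln M\le C_1$.

**Part (b).** Assume that such a simulation exists, and present the same symbol forever. Let $y$ be the coordinate of $\mathbf x$ along $B$ (or $y=x_1$ if $B=0$), and let $\mathbf s$ be the orthogonal component. By the assumption on the $\lambda_i$, the process $\mathbf s$ is an Ornstein-Uhlenbeck process that is affected by neither $y$ nor $v$.

Let $\mu_n$ be the law of $\mathbf x(nT)$. By the entropy bound in (a), the densities of the $\mu_n$, $n\ge1$, are uniformly integrable with respect to the standard Gaussian. So a subsequence of the Cesàro means of the $\mu_{2n}$ converges on all Borel sets. Its limit is invariant under the transition over time $2T$, and is absolutely continuous with respect to $\sum_n2^{-n}\mu_{2n}$. Transition laws have Lebesgue densities, so the mutually singular ergodic components of this limit are countable in number. Choose one of positive weight. It defines a solution $\mathbf x$ on the whole time axis that is stationary and ergodic under the shift by $2T$. Its output at time $nT$ is $n\bmod2$.

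Let $\mathbf x'$ have the law of $\mathbf x(\cdot+T)$. The $\mathbf s$-components of both processes are the same stationary Ornstein-Uhlenbeck process in law. Couple $\mathbf x$ and $\mathbf x'$ so that they share the path of $\mathbf s$ and are conditionally independent given this path. As in the Yamada-Watanabe construction [14, Section 5.3], both remain solutions in the joint filtration.

Almost surely $y(t)\neq y'(t)$ for all $t\ge0$. Otherwise we could follow $\mathbf x$ up to the first meeting and $\mathbf x'$ afterwards. This solution would have wrong outputs with positive probability. It could be attached to the original solution at some time $2nT$, as in Lemma 2.3. So the sign of $y-y'$ is constant for $t\geq0$.

It follows that $\mathbb P(y'(0)<y(0)\mid\mathbf x)$ is invariant under the shift by $2T$, and hence equals a constant $\alpha$. The shift by $T$ exchanges the laws of the two processes. Therefore also $\mathbb P(y(0)<y'(0)\mid\mathbf x')=\alpha$, and so $\alpha=\frac12$.

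Given the path of $\mathbf s$, draw independently two copies $y_1,y_2$ of $y(0)$ and one copy $y'$ of $y'(0)$. By the first identity, the conditional law of $y'$ has mass $\frac12$ below $y_1$ and mass $\frac12$ below $y_2$. So $y'$ lies between $y_1$ and $y_2$ with probability $0$. By the second identity, $y'$ lies between them with probability $\frac12$. This is a contradiction. ∎

## 3 Application to Persistent Memory in Circuits of Noisy Neurons

We now ask how many states a circuit can afford. Let all $\lambda_i=\lambda$. We charge the total drive $g=\sigma(\mathbf x,u)+Bv$, so that the upper bound covers any division of labor between recurrent connections and feedback.

We consider finite machines with a *blank* symbol that leaves every state unchanged, as in the delay period of a working memory task. A simulation has *holding power at most $p$ per neuron* if

$$\limsup_{t\to\infty}\frac1{Nt}\,\mathbb E\int_0^t|g|^2dt'\le p$$

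for every finite input word followed by blanks.

**Theorem 3.1** *Consider a circuit (1) with all $\lambda_i=\lambda$, and a machine with $M$ states and a blank symbol. Put*

$$\mathcal C(p)=\ln\Big(1+\frac{p}{\lambda\varepsilon^2}\Big).$$

*(a) Every error-free simulation with holding power at most $p$ per neuron satisfies $\ln M\le N\,\mathcal C(p)$.*

*(b) Let $0<R<\mathcal C(p)$. There are $N_0$ and $c$, depending only on $\lambda,\varepsilon,T,p,R$, with the following property. If $N\ge N_0$, $B$ has rank $N$, and $\ln M\le NR$, then there is an error-free simulation with*

$$\mathbb E\int_0^t|g|^2dt'\le Np\,t+cN\,(1+\nu(t))$$

*for all $t$ and all inputs, where $\nu(t)$ is the number of non-blank symbols begun before time $t$.*

In particular each bit of permanent memory costs a power of at least $\lambda\varepsilon^2\ln2$. This constant is sharp, as one sees by taking $p$ small.

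The formula resembles Shannon's capacity of the Gaussian channel [15], whose random coding argument we use. It lacks his factor $\frac12$ because feedback can narrow the noise around a codeword as well as separate the codewords. The same static optimization occurs for squeezed light in quantum optics [16]. Related work concerns the thermodynamic cost of maintaining one prescribed distribution [17], and the capacity of linear systems under Gaussian control signals over a finite horizon [18].

### 3.1 Proof of the upper bound

Let $I(\mu)=\int|\nabla\mu|^2/\mu$ be the Fisher information of a density $\mu$. We use the following entropy production inequality, which goes back to Föllmer [19]. Let $d\mathbf x=f\,dt+\varepsilon\,dW$, where $f$ is adapted with $\mathbb E\int_{t_0}^t|f|^2<\infty$, and let $\mathbf x(t_0)$ have finite entropy and second moment. Then the laws $\mu_t$ satisfy

$$\frac{\varepsilon^4}4\int_{t_0}^tI(\mu_{t'})\,dt'\le\mathbb E\int_{t_0}^t|f|^2dt'+\varepsilon^2\big(H(\mu_t)-H(\mu_{t_0})\big). \tag{8}$$

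To check (8), add to $\mathbf x$ an independent Gaussian vector of small variance. The Fisher information is then bounded, and the chain rule for entropy [20, Chapter 10] gives

$$\frac{dH}{dt}=\frac{\varepsilon^2}2I-\mathbb E\,f\cdot\nabla\ln\mu_t\ge\frac{\varepsilon^2}4I-\frac{\mathbb E|f|^2}{\varepsilon^2}.$$

Integrate, and let the variance tend to zero. The entropies converge, and $I$ is lower semicontinuous.

We apply (8) with $f=g-\lambda\mathbf x$. Itô's formula for $|\mathbf x|^2$ gives

$$\mathbb E|f|^2=\mathbb E|g|^2-\lambda^2\mathbb E|\mathbf x|^2+N\lambda\varepsilon^2-\lambda\tfrac d{dt}\mathbb E|\mathbf x|^2 .$$

Hence, with $\Psi(t)=\varepsilon^2H(\mu_t)-\lambda\mathbb E|\mathbf x(t)|^2$,

$$\int_{t_0}^t\Big(\lambda^2\mathbb E|\mathbf x|^2+\frac{\varepsilon^4}4I-N\lambda\varepsilon^2\Big)dt'\le\mathbb E\int_{t_0}^t|g|^2dt'+\Psi(t)-\Psi(t_0). \tag{9}$$

Since Gaussians maximize entropy for a given second moment, $\Psi(t)$ is bounded above independently of $t$.

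For each state $q$ choose a word that leads to it. Pad these words with blanks to a common duration $t_0>0$, and continue with blanks. Then $\Psi(t_0)$ is finite, by the argument for Theorem 2.2(a). For each $t\ge t_0$ the $M$ laws $\mu_{q,t}$ are mutually singular by Lemma 2.3, since a distinguishing word could follow the current blank.

Let $NS(t)$ and $NJ(t)$ be the averages over $q$ of their second moments and Fisher informations. The entropy of their uniform mixture is $\ln M$ plus their average entropy, and is at most $\frac N2\ln(2\pi eS)$. Stam's inequality [21] states that $H(\mu)\ge\frac N2\ln(2\pi eN/I(\mu))$. With Jensen's inequality it shows that the average entropy is at least $\frac N2\ln(2\pi e/J)$. Therefore $SJ\ge M^{2/N}$, and

$$\lambda^2S+\tfrac14\varepsilon^4J\ge\lambda\varepsilon^2M^{1/N}.$$

Average (9) over $q$, divide by $Nt$, and let $t\to\infty$. This gives $\lambda\varepsilon^2(M^{1/N}-1)\le p$. ∎

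### 3.2 Proof that the bound is attained

Since $B$ has rank $N$, we may prescribe $g$ directly. We divide the neurons into blocks of a fixed size $n$.

**Step 1: Holding a block in a cell.** Let $\Omega\subset\mathbb R^n$ be bounded, open and convex. Let $\kappa$ be the principal Dirichlet eigenvalue of $-\frac{\varepsilon^2}2\Delta+\lambda x\cdot\nabla$ on $\Omega$. Let $\psi$ be its positive eigenfunction with $\max\psi=1$, and put $V=-\ln\psi$. As in [9], we use the drive $g=-\varepsilon^2\nabla V$.

Then $V(x(t))\geq 0$ has drift $\kappa-|g|^2/(2\varepsilon^2)$, and $V$ tends to infinity at $\partial\Omega$. So the block never reaches $\partial\Omega$, and

$$\mathbb E\int_0^t|g|^2dt'\le2\varepsilon^2\big(\kappa t+V(x(0))\big). \tag{10}$$

This process is the Doob transform of the undriven process killed at $\partial\Omega$. If $P_t$ is the killed semigroup, then $\mathbb EV(x(t))=e^{\kappa t}P_t(\psi V)/\psi$, evaluated at $x(0)$. The function $\psi V$ is bounded. Also $P_t1\le Ce^{-\kappa t}$, because $P_t$ is self-adjoint for a Gaussian weight and $P_1$ has a bounded kernel. Hence

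$$\sup_t\mathbb EV(x(t))\le C/\psi(x(0)). \tag{11}$$

The substitution $\varphi=\psi\, e^{-\lambda|x|^2/(2\varepsilon^2)}$ yields the variational formula

$$2\varepsilon^2\kappa+n\lambda\varepsilon^2=\inf_{0\ne\varphi\in H^1_0(\Omega)}\frac{\int(\varepsilon^4|\nabla\varphi|^2+\lambda^2|x|^2\varphi^2)}{\int\varphi^2}. \tag{12}$$

**Step 2: Many cheap cells.** Choose $R<R'<\ln A<\mathcal C(p)$. We show that for large $n$ there are $m=\lceil e^{nR'}\rceil$ disjoint bounded open convex cells, each with $2\varepsilon^2\kappa\le np$.

Put $S=A\varepsilon^2/(2\lambda)$ and $\alpha=\varepsilon^2/(2\lambda A)$. Draw $2m$ independent centers $c_i$ from $\mathcal N(0,(S-\alpha)I_n)$. Let $\rho=(1+\epsilon_0)\sqrt{n\alpha}$ for a small $\epsilon_0>0$, and define the disjoint convex cells

$$\Omega_i=\{x:\ |x-c_i|<\rho+1,\ \ |x-c_i|<|x-c_l|\text{ for all }l\ne i\}.$$

Given the centers, let $X$ have law $\mathcal N(c_i,\alpha I_n)$. With probability tending to one, $|X-c_i|\le\rho$ and $|X|^2\ge(1-\epsilon_0)nS$. Conditionally on $c_i$ and such an $X$, Markov's inequality for $e^{-|X-c_l|^2/(2\alpha)}$ gives, for $l\neq i$,

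$$\mathbb P(|X-c_l|<\rho+2)\le e^{(\rho+2)^2/(2\alpha)}\,(\alpha/S)^{n/2}\,e^{-|X|^2/(2S)}\le e^{-n(\ln A-O(\epsilon_0)-o(1))}.$$

Take $\epsilon_0$ so small that the union bound over $l$ tends to zero. Then, with probability tending to one, the open unit ball around $X$ lies in $\Omega_i$. Moreover $|c_i|^2/n\to S-\alpha$ in probability. By averaging, we can fix the centers and retain $m$ indices for which the first event has conditional probability $1-o(1)$ and $|c_i|^2\le n(S-\alpha+o(1))$.

For such an index, let $\varphi_0^2$ be the density of $\mathcal N(c_i,\alpha I_n)$. Insert $\varphi=\varphi_0\min(1,\operatorname{dist}(x,\Omega_i^c))$ into (12). We have

$$\int\varphi^2\ge1-o(1),\qquad\int|\nabla\varphi|^2\le\Big(\sqrt{\tfrac n{4\alpha}}+1\Big)^2,\qquad\int|x|^2\varphi^2\le n(S+o(1)).$$

Hence $2\varepsilon^2\kappa\le n(\lambda\varepsilon^2(A-1)+o(1))\le np$. We fix such an $n\ge3$.

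For large $N$ we have $m^{\lfloor N/n\rfloor}\ge e^{NR}$. So we can encode each machine state by assigning a cell to each of the $\lfloor N/n\rfloor$ blocks. The readout decodes this assignment. Leftover neurons get zero drive. During blanks each block receives the drive of Step 1 for the cell that contains it.

**Step 3: Transitions.** For each pair $(i,l)$ choose points $z_{il}\in\Omega_i$ and $z'_{il}\in\Omega_l$ such that the $m^2$ segments $[z_{il},z'_{il}]$ are disjoint. A generic choice works, since $n\ge3$. Choose $\varrho_0\in(0,1)$ so small that the sets

$$[z_{il},z'_{il}]+\varrho_0(\Omega_i-z_{il})$$

are disjoint, and that each $z'_{il}+\varrho_0(\Omega_i-z_{il})$ has compact closure in $\Omega_l$.

Suppose that a non-blank symbol requires a block to move from cell $i$ to cell $l$. Write its state as $x=z(t)+\varrho(t)(\xi-z_{il})$ with $\xi\in\Omega_i$.

- In the first half of the symbol, $z(t)=z_{il}$, and $\varrho(t)$ decreases linearly from $1$ to $\varrho_0$.
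- In the second half, $\varrho(t)=\varrho_0$, and $z(t)$ moves linearly to $z'_{il}$.

We apply the drive

$$g=\lambda x+\dot z+\dot\varrho\,(\xi-z_{il})-\varrho^{-1}\big(\lambda\xi+\varepsilon^2\nabla V_i(\xi)\big).$$

Then $\xi$ is the process of Step 1 run at speed $\varrho^{-2}$, and so it stays in $\Omega_i$.

This drive is memoryless. In the first half every block stays in its old cell by convexity, so the old machine state, and hence $l$, can be read from $(\mathbf x,u)$. In the second half the position of the block determines the pair $(i,l)$. The drive is locally Lipschitz on the regions that are visited, so solutions are unique.

Start each block at a fixed point of its initial cell. Every transition ends in a fixed compact subset of the new cell. By (11), $\mathbb EV$ is therefore bounded at the start of every transition. During a transition $|g|\le C(1+|\nabla V_i(\xi)|)$, so by (10) it costs bounded energy per block. By (10) again, a run of blanks of duration $t$ costs at most $npt+C$ per block. Summing over the blocks proves (b). ∎

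## 4 Discussion

We have shown that white noise does not by itself force errors on a continuous-time circuit with feedback. One feedback and two time constants suffice for computations that never fail. The feedback needs no knowledge of the recurrent weights. It imposes only one constraint on the state of two neurons, so the stored states are high-dimensional attractors in the sense of [1], and the rest of the circuit remains available for other processing. What noise does impose is a cost in power.

These results rest on idealizations. The feedback is nonlinear, is constructed rather than learned, uses a clock, and has neither delay nor measurement error. Its unbounded amplitude cannot be avoided: for bounded $K$, all laws of the $\mathbf x(nT)$ with $n\ge1$ are equivalent by Girsanov's theorem, so Lemma 2.3 excludes error-free memory. However the feedback (5) is almost surely bounded on each finite time interval. Clipping it at a sufficiently high level therefore leaves the computation unchanged, up to any given horizon and for any input, with probability arbitrarily close to one.

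One case is not decided by Theorems 2.1 and 2.2. If all neurons have the same time constant, recurrent connections might take over the role of the second time constant. We do not know whether their bounded output then suffices to simulate every finite state machine with one feedback, without error and at bounded power.
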